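# How the Fading Law Limits RLS-Based Detection of Sparse Space Shift Keying

Claude

*Autonomous unpublished manuscript*

**Abstract.** With many users and fixed transmit arrays, regularized least-squares (RLS) detection of space shift keying (SSK) is insensitive to the law of well-behaved i.i.d. channel entries. This paper asks what happens when the fraction of active antennas tends to zero. For channels with i.i.d. real entries, we bound the largest reliable rate from both sides by the expected Cramér transform of a slightly trimmed noise-free received sample. The bounds need no assumption on the fading law or on the number of users. The lower bound is achieved by a box-LASSO in the absence of noise. The upper bound holds at any noise level for every permutation-invariant convex regularizer followed by thresholding.

The bounds coincide when the law and the number of active antennas are fixed, and for many users under a mild convergence condition. Gaussian fading supports $1/2$ nat per real receive dimension, and for many users no symmetric law supports more. Asymmetric laws can: sparse on–off channels reach $0.58$ nat, and positive heavy-tailed channels approach $1$ nat. The supremum over all laws and all numbers of users is $1+\ln 2$.

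## I. Introduction

In SSK, a terminal conveys information only through its choice of active antennas. The receiver must therefore recover a sparse binary vector, and it commonly does so by an RLS method such as the box-LASSO. Bereyhi, Asaad, Gäde and Müller [1] characterized these detectors by the replica method; see also [3], [4]. In their result, the channel enters only through its limiting spectrum. They concluded that all i.i.d. channels perform alike, as conjectured in [2]. This argument lets the number of users grow while the transmit arrays remain fixed.

The rate of SSK, however, comes from large arrays. Each active antenna must then be distinguished from a great many idle ones. This is a matter of rare events, which the spectrum does not describe. We therefore ask: *when the arrays grow, which feature of the fading law determines the number of receive antennas, and is Rayleigh fading the best case?*

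Let $S$ be the noise-free sample in one real receive dimension, and let $\Lambda^*$ be the Cramér transform of its law. Up to a trimming of very rare channel gains, the answer is that each such dimension carries $\mathbb E\,\Lambda^*(S)$ nats.

### Contributions and Related Work

Proposition 1 gives achievability and converse bounds of this form for channels with i.i.d. real entries, as the activity factor tends to zero. The law may be discrete, sparse or heavy-tailed, and it may change with the dimensions. The number of users is arbitrary. Proposition 2 gives conditions under which the two bounds meet, and Proposition 3 determines extremal values. In the language of sparse recovery, these results identify the constant $c$ in the number $c\,k\ln(n/k)$ of measurements needed to recover all but a vanishing fraction of a $k$-sparse binary vector of length $n$.

The Gaussian value $c=2$ is due to Donoho and Tanner [7]. Universality theorems [5], [6] transfer Gaussian results to other laws in the proportional regime, under moment assumptions. Kueng and Jung [8] obtained order-wise guarantees for $0/1$ matrices. Li, Zhang and Zhang [9] showed that a minimum-ratio estimator with skewed stable matrices needs about $k\ln n$ measurements as the stability index tends to zero. We determine the corresponding constant for RLS detection at every index below one, with a matching converse.

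The closest work mathematically concerns random polytopes. The expected Cramér transform appears as a threshold exponent in the work of Dyer, Füredi and McDiarmid [10], which was extended to more general product measures in [11]. That problem corresponds to one active antenna. Kaibel and Remshagen [12] found the threshold for edges of random $0/1$ polytopes, which corresponds to two. Recent work combines Cramér bodies with $\varepsilon$-nets [13], as we do. The difficulty here is to be uniform in the law and in the number of active antennas. We obtain this uniformity from a distribution-free reverse Chernoff bound (Lemma 5), which uses likelihood ratios clipped as in robust testing [15]. The scores in the achievability proof resemble those of separate decoding in group testing [14].

### Notations

Vectors and matrices are bold, and $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown, and $(a)_+=\max\{a,0\}$. "With high probability" (w.h.p.) means with probability tending to one. For a law $\nu$ on $\mathbb R$, we write

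$$\Lambda_\nu(\theta)=\ln\int e^{\theta s}\,d\nu(s)\in(-\infty,\infty],\qquad \Lambda^*_\nu(s)=\sup_{\theta\in\mathbb R}\{\theta s-\Lambda_\nu(\theta)\}\ge 0 .$$

The $L$-fold convolution of $\mu$ is $\mu^{*L}$.

## II. Problem Formulation

Consider $K$ terminals, each with $M_{\rm u}$ antennas of which $L_{\rm u}$ are active. Put $M=KM_{\rm u}$, $L=KL_{\rm u}$ and $\eta=L/M$. The receiver observes

$$\mathbf y=\mathbf H\mathbf x+\mathbf n\in\mathbb R^N ,$$

where $\mathbf n$ is noise.

### A. Channel Model

The entries $h_{nm}$ of $\mathbf H\in\mathbb R^{N\times M}$ are i.i.d. with an arbitrary law $\mu$. We denote the $m$-th column by $\mathbf h_m$ and its law by $\mathsf P=\mu^{\otimes N}$.

SSK signals are real. Hence the model covers a complex channel with $N/2$ receive antennas whose real and imaginary parts are all i.i.d. Rayleigh fading is the case of Gaussian $\mu$. Complex gains with dependent real and imaginary parts are not covered.

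### B. Spatial Modulation

As in [1], each terminal uses $2^I$ activation patterns, where $I=\lfloor\log_2\binom{M_{\rm u}}{L_{\rm u}}\rfloor$. The transmit vector $\mathbf x\in\{0,1\}^M$ has $L$ ones and is independent of $\mathbf H$. Nothing else about it is used, so we condition on $\mathbf x$. Column $m$ is called *active* if $x_m=1$ and *idle* otherwise.

### C. RLS-Based Detection Algorithms

An *RLS detector* computes

$$\mathbf x^\star\in\operatorname*{argmin}_{\mathbf v\in\mathbb R^M}\ \mathcal L(\mathbf y-\mathbf H\mathbf v)+f(\mathbf v),\qquad \hat x_m=\mathbf 1\{x^\star_m\ge\tau\}. \tag{1}$$

The loss $\mathcal L$ is arbitrary. The regularizer $f:\mathbb R^M\to\mathbb R\cup\{\infty\}$ is convex and invariant under permutations of the entries. We assume that the minimum is finite and that $\mathbf x^\star$ is a minimizer of least Euclidean norm. The loss, the regularizer and the threshold $\tau$ may all depend on $(\mathbf H,\mathbf y)$. This class includes the LASSO, the box-LASSO and ridge regression.

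For achievability, we use the box-LASSO in constrained form. Here $\mathcal L$ is the squared norm, $\tau=1/2$, and $f$ restricts $\mathbf v$ to $[0,1]^M$ with $\|\mathbf v\|_1=L$. Without noise, its minimizers form the set

$$\mathbb F=\{\mathbf v\in[0,1]^M:\ \|\mathbf v\|_1=L,\ \mathbf H\mathbf v=\mathbf H\mathbf x\}.$$

### D. Performance Metrics

The all-zero guess already has average error rate $\eta$. We therefore measure errors relative to $\eta$.

**Definition 1 (Reliability).** A sequence of detectors is *reliable* if $\mathbb E\|\hat{\mathbf x}-\mathbf x\|_1/L\to0$. Equivalently, the average error rate of [1] is $o(\eta)$.

Put $\kappa=\ln(1/\eta)$, and define the *rate*

$$r=\frac{L\kappa}{N}.$$

Since $L_{\rm u}\kappa\le\ln\binom{M_{\rm u}}{L_{\rm u}}\le L_{\rm u}(\kappa+1)$, this is asymptotically the sum rate $KI\ln2$ in nats per real receive dimension.

### E. The Large-System Limit

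We consider sequences of settings with $\eta\to0$. Along such a sequence, $K$, $L_{\rm u}$ and $\mu$ may vary in any way.

**Definition 2 (Rate limit).** A sequence of parameters $(K,L_{\rm u},M_{\rm u},\mu)$ has the *rate limit* $R$ if the following hold for every choice of $N$:

- If $\limsup r<R$, the noise-free box-LASSO is reliable.
- If $\liminf r>R$, no RLS detector is reliable, whatever the noise.

## III. Main Results

The results are stated in terms of one scalar functional.

**Definition 3 (Cramér rate).** For a law $\nu$ on $\mathbb R$, let

$$\mathcal R(\nu)=\mathbb E\,\Lambda^*_\nu(S),\qquad S\sim\nu,$$

and put $R(\mu,L)=\mathcal R(\mu^{*L})$. For $0<\delta\le1/4$, let

$$q^+=\inf\{z:\mu((z,\infty))\le\delta/L\},\qquad q^-=\sup\{z:\mu((-\infty,z))\le\delta/L\}.$$

The *trimmed law* $\mu_\delta$ is $\mu$ conditioned on $\mathbb I_\delta=[q^-,q^+]$. We set $\mathbb I_0=\mathbb R$ and $\mu_0=\mu$, and we write $R_\delta=R(\mu_\delta,L)$.

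The functional $\mathcal R$ is invariant under invertible affine maps of $S$. Trimming removes mass at most $2\delta/L$. For $\delta>0$, each of $[q^+,\infty)$ and $(-\infty,q^-]$ has mass at least $\delta/L$.

**Proposition 1.** *Consider any sequence of settings with $\eta\to0$, and fix $\epsilon>0$.*

*(a) Let $0\le\delta=o(\eta)$. If $r\le R_\delta-\epsilon$, then*

$$\frac1L\sup_{\mathbf v\in\mathbb F}\|\mathbf v-\mathbf x\|_1\to0$$

*in probability. In particular, the noise-free box-LASSO is reliable.*

*(b) Let $\delta>0$ satisfy $\kappa\delta\to0$ and $\ln(1/\delta)=o(\kappa)$; for instance, $\delta=\kappa^{-2}$. If $r\ge R_\delta+\epsilon$, then w.h.p. every RLS detector satisfies*

$$\|\hat{\mathbf x}-\mathbf x\|_1\ge\gamma L$$

*for every noise vector. Here $\gamma>0$ depends only on $\epsilon$.*

The proof occupies the rest of this section.

### A. Properties of the Cramér Rate

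Let $h,h_1,\dots,h_L$ be i.i.d. with law $\mu$. Whenever $\Lambda_\mu(\theta)<\infty$, put $\phi_\theta(z)=\theta z-\Lambda_\mu(\theta)$, so that $\mathbb E\,e^{\phi_\theta(h)}=1$. Then

$$R(\mu,L)=\mathbb E\,T,\qquad T=\sup_\theta\sum_{k=1}^L\phi_\theta(h_k). \tag{2}$$

The first lemma is a classical consequence of the Chernoff bound.

**Lemma 1.** *For $u\ge0$, we have $\Pr\{T>u\}\le2e^{-u}$. Hence $\mathbb E\,T\le1+\ln2<2$ and $\mathbb E\,T^2\le4$.*

*Proof.* Let $E_u^+$ be the union over $\theta>0$ of the events $\{\sum_k\phi_\theta(h_k)>u\}$, and define $E_u^-$ likewise for $\theta<0$. Each of these events has probability at most $e^{-u}$, by Markov's inequality. For a given sign of $\theta$, they are nested open half-lines in $\sum_kh_k$. Thus $\Pr\{E_u^\pm\}$ is the supremum of their probabilities. Finally, $\{T>u\}=E_u^+\cup E_u^-$. Integrating $\min\{1,2e^{-u}\}$ gives the moment bounds. ∎

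The supremum in (2) can be replaced by a maximum over boundedly many functions.

**Lemma 2.** *For every $\epsilon>0$, there is a constant $C$ with the following property. For all $\mu$ and $L$, there is a set $\Phi\ni0$ of at most $C$ functions $\phi_\theta$ such that*

$$\mathbb E\big(e^{\phi(h)/2}-1\big)^2\le C/L\qquad\text{for all }\phi\in\Phi, \tag{3}$$

*and $\tilde T=\max_{\phi\in\Phi}\sum_k\phi(h_k)$ satisfies $\mathbb E\,\tilde T\ge R(\mu,L)-\epsilon$. If $\phi^\star$ attains this maximum, then*

$$\mathbb E\sum_{k=1}^L\phi^\star(h_k)^2\le36\,C^2 . \tag{4}$$

*Proof.* Fix $a,b>0$ and an integer $J$. Consider each level $u=ia$ with $i\in[J]$, and each sign for which $\Pr\{E_u^\pm\}>2b$. Choose $\theta$ of that sign with

$$\Pr\Big\{\sum_k\phi_\theta(h_k)>u\Big\}\ge\Pr\{E^\pm_u\}-b .$$

Let $\Phi$ consist of these functions and $0$. Then $\Pr\{\tilde T>ia\}\ge\Pr\{T>ia\}-4b$ for $i\in[J]$. By Lemma 1,

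$$\mathbb E\,\tilde T\ge a\sum_{i=1}^J\Pr\{\tilde T>ia\}\ge R(\mu,L)-a-2e^{-Ja}-4Jab .$$

Choosing $a$, then $J$, then $b$ makes the loss at most $\epsilon$.

Each chosen function satisfies $b\le\Pr\{\sum_k\phi(h_k)>0\}\le(\mathbb E\,e^{\phi(h)/2})^L$. Therefore

$$\mathbb E\big(e^{\phi(h)/2}-1\big)^2=2-2\,\mathbb E\,e^{\phi(h)/2}\le\frac{2\ln(1/b)}{L},$$

which gives (3).

For (4), fix $\phi\in\Phi$ and put $\psi=\max\{\phi,-1\}$. Pointwise, $|\psi|\le3|e^{\phi/2}-1|$ and $\psi\le e^\phi-1$. Hence $\mathbb E\,\psi(h)^2\le9C/L$ and $\mathbb E\,\psi(h)\le0$. It follows that $\mathbb E(\sum_k\psi(h_k))_+^2\le9C$.

If $\sum_k\phi(h_k)\ge0$, the nonnegative numbers $\psi(h_k)-\phi(h_k)$ sum to at most $\sum_k\psi(h_k)$. In that case,

$$\sum_k\phi(h_k)^2\le2\sum_k\psi(h_k)^2+2\Big(\sum_k\psi(h_k)\Big)_+^2 .$$

This applies to $\phi^\star$, because $0\in\Phi$. Summing the right side over $\Phi$ and taking expectations proves (4). ∎

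**Lemma 3.** *For every $\epsilon>0$, there is $\gamma_0>0$ such that $R(\mu,m)\le R(\mu,L)+\epsilon$ for all $\mu$ and all integers with $(1-\gamma_0)L\le m\le L$.*

*Proof.* Apply Lemma 2 to $m$ samples with tolerance $a=\epsilon/4$, and let $\gamma_0\le1/2$. For $\phi\in\Phi$, put $W_\phi=\sum_{m<k\le L}\phi(h_k)$. By (3),

$$\mathbb E\big(e^{W_\phi/2}-1\big)^2=2-2\big(\mathbb E\,e^{\phi(h)/2}\big)^{L-m}\le\frac{C(L-m)}m\le2C\gamma_0 .$$

For small $\gamma_0$, Markov's inequality and a union bound show that $\min_\phi W_\phi\ge-a$ with probability at least $1-a$. This event is independent of $\tilde T$, and on it $T\ge\tilde T-a$. Since $T\ge0$ and $\mathbb E\,\tilde T\le2$, we obtain

$$R(\mu,L)\ge(1-a)\,\mathbb E\,\tilde T-a\ge R(\mu,m)-4a .\qquad∎$$

### B. Achievability

*Proof of Proposition 1(a).* Call a row *clean* if all its $M$ entries lie in $\mathbb I_\delta$. A row fails to be clean with probability at most $2\delta/\eta\to0$. Since $r\le R_\delta-\epsilon$ and $R_\delta\le2$, w.h.p. there are at least

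$$N'=\Big\lceil\frac{L\kappa}{R_\delta-\epsilon/2}\Big\rceil=O(L\kappa)$$

clean rows. Condition on the set of clean rows and keep $N'$ of them. Their entries are i.i.d. with law $\mu_\delta$.

Take $\Phi$ from Lemma 2 for $\mu_\delta$, with tolerance $\epsilon/4$. For each retained row $n$, let $\phi_n\in\Phi$ maximize the sum over the active entries of that row, with ties broken in a fixed order. Give column $m$ the score

$$s_m=\sum_n\phi_n(h_{nm}).$$

Idle columns are independent of the $\phi_n$, so $\mathbb E\,e^{s_m}=1$ for idle $m$. Using $(u)_+\le e^u$, we get

$$\mathbb E\sum_{m\text{ idle}}(s_m-\kappa)_+\le Me^{-\kappa}=L. \tag{5}$$

For active $m$, the terms of $s_m$ are i.i.d. The active entries of a row are exchangeable. Hence, with $\beta=\epsilon/8$, Lemma 2 gives

$$\mathbb E\,s_m\ge\frac{N'}L\Big(R_\delta-\frac\epsilon4\Big)\ge(1+\beta)\kappa,\qquad \operatorname{Var}s_m\le\frac{36\,C^2N'}L=O(\kappa).$$

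Consequently,

$$\mathbb E\sum_{m\text{ active}}\big((1+\beta)\kappa-s_m\big)_+=O(L\sqrt\kappa). \tag{6}$$

Now let $\mathbf v\in\mathbb F$, and put

$$d=\sum_{m\text{ active}}(1-v_m)=\sum_{m\text{ idle}}v_m=\tfrac12\|\mathbf v-\mathbf x\|_1 .$$

The score is the same affine function of every column. The constraints defining $\mathbb F$ therefore imply

$$\sum_{m\text{ active}}(1-v_m)s_m=\sum_{m\text{ idle}}v_ms_m. \tag{7}$$

All weights in (7) lie in $[0,1]$. The left side is thus at least $(1+\beta)\kappa d$ minus the sum in (6). The right side is at most $\kappa d$ plus the sum in (5). So $\beta\kappa d$ is bounded by these two sums, neither of which depends on $\mathbf v$.

This gives $\sup_{\mathbb F}d=O(L/\sqrt\kappa)$ in probability. Reliability follows from $\|\hat{\mathbf x}-\mathbf x\|_1\le2\|\mathbf x^\star-\mathbf x\|_1\le4L$. ∎

**Remark 1.** Suppose that $\mu$ has zero mean and $\delta=0$. Then the constant term of the score is nonpositive, by Jensen's inequality. If only $\|\mathbf v\|_1\le L$ is imposed, (7) holds with "$\le$", and the idle mass is at most $\sum_{m\text{ active}}(1-v_m)$. The same estimate follows. In this case, part (a) also covers the penalized box-LASSO of [1] on $[0,1]^M$, in the limit of a vanishing positive regularization parameter.

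### C. Converse

We first remove the detector from the problem.

**Lemma 4.** *Suppose that the set $\mathbb D=\{m:\hat x_m=1\}$ produced by (1) is neither empty nor $[M]$. Then there is a closed half-space that contains $\mathbf h_m$ exactly when $m\in\mathbb D$.*

*Proof.* Otherwise, the convex hulls of the two groups of columns intersect. There are then probability vectors $\mathbf a$ on $\mathbb D$ and $\mathbf b$ on its complement with $\mathbf H\mathbf a=\mathbf H\mathbf b$. Let $\zeta>0$ be smaller than every gap $x_i^\star-x_j^\star$ with $i\in\mathbb D$ and $j\notin\mathbb D$. With $\mathbf e_i$ denoting the standard basis, put

$$\mathbf v=\mathbf x^\star+\zeta(\mathbf b-\mathbf a)=\sum_{i,j}a_ib_j\big(\mathbf x^\star+\zeta(\mathbf e_j-\mathbf e_i)\big).$$

Each vector in parentheses lies strictly between $\mathbf x^\star$ and the vector obtained by swapping its entries $i$ and $j$. Hence $f(\mathbf v)\le f(\mathbf x^\star)$ and $\|\mathbf v\|<\|\mathbf x^\star\|$, while $\mathbf H\mathbf v=\mathbf H\mathbf x^\star$. This contradicts the choice of $\mathbf x^\star$. ∎

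The next lemma shows that a Chernoff bound with clipped likelihood ratios nearly captures the probability of any small half-space. It requires no moments.

**Lemma 5 (Reverse Chernoff bound).** *Let $\mathbb A=\{\mathbf z:\mathbf w^{\mathsf T}\mathbf z\ge t\}$ satisfy $\mathsf P(\mathbb A)\le e^{-\kappa'}$. Let $B\ge2$, put $\Delta=\sqrt{2(B+2)\kappa'}$, and assume $\kappa'>\Delta+2$. Then there are affine functions $\phi_1,\dots,\phi_N$ on $\mathbb R$ such that, for $h\sim\mu$,*

$$\mathbb E\,e^{\min\{\phi_n(h),B\}}=1\quad\text{for all }n,\qquad\sum_n\Pr\{\phi_n(h)>B\}\le\kappa'e^{-B}, \tag{8}$$

*and*

$$\sum_n\phi_n(z_n)\ge\kappa'-2\Delta-2\qquad\text{for all }\mathbf z\in\mathbb A. \tag{9}$$

*Proof.* For $\theta\ge0$, put $\phi_n(z)=\theta w_nz-a_n(\theta)$, where $a_n(\theta)$ is determined by the first identity in (8). The expectation in that identity is jointly continuous in $(\theta,a_n)$. As a function of $a_n$, it decreases from $e^B$ to $0$, and strictly so once it is below $e^B$. Thus $a_n(\theta)$ exists, is unique and is continuous, with $a_n(0)=0$. Write $a=\sum_na_n$.

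Let $\ell_n=\min\{\phi_n(z_n),B\}$ and $\ell=\sum_n\ell_n$. Define the product probability measure $d\mathsf Q=e^\ell d\mathsf P$. With

$$g(u)=ue^u-e^u+1=\int_0^use^s\,ds\ge0,$$

we have

$$D(\theta):=\mathbb E_{\mathsf Q}\,\ell=\sum_n\mathbb E_{\mathsf P}\,g(\ell_n).$$

The function $D$ is continuous, and $D(0)=0$. For $u\le B$,

$$u^2e^u=\int_0^u(s+2)se^s\,ds\le(B+2)g(u).$$

Hence $\operatorname{Var}_{\mathsf Q}\ell\le(B+2)D(\theta)$. Since $g(B)\ge e^B$, we also have $\sum_n\Pr\{\phi_n(h)>B\}\le D(\theta)e^{-B}$.

Put $D_0=\kappa'-\Delta-2>0$, and consider any $\theta>0$ with $D(\theta)\le D_0$. Then (8) holds. By Chebyshev's inequality, $\mathsf Q\{|\ell-D(\theta)|\le\Delta\}\ge1/2$. As $\ell\le\theta\mathbf w^{\mathsf T}\mathbf z-a$, changing the measure gives

$$\mathsf P\{\theta\mathbf w^{\mathsf T}\mathbf z-a\ge D(\theta)-\Delta\}\ge\tfrac12e^{-D(\theta)-\Delta}\ge2e^{-\kappa'}. \tag{10}$$

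Let $t_0$ be the largest number with $\mathsf P\{\mathbf w^{\mathsf T}\mathbf z\ge t_0\}\ge2e^{-\kappa'}$. Then $t_0<t$, and (10) implies $\theta t_0-a\ge D(\theta)-\Delta$. For $\mathbf z\in\mathbb A$, it follows that

$$\sum_n\phi_n(z_n)\ge\theta t-a\ge D(\theta)-\Delta+\theta(t-t_0).$$

If $D(\theta)=D_0$ for some $\theta$, that choice proves (9). Otherwise, $D(\theta)<D_0$ for all $\theta$, and a sufficiently large $\theta$ proves (9). ∎

We also use two Vapnik–Chervonenkis inequalities. Let $\hat{\mathsf P}$ be the empirical law of $m$ independent samples from $\mathsf P$. For a class of sets with shatter coefficient $\mathsf S$, we have, by [16] and [17, Thm. 12.5] respectively,

$$\Pr\big\{\exists\mathbb A:\ \mathsf P(\mathbb A)-\hat{\mathsf P}(\mathbb A)>t\sqrt{\mathsf P(\mathbb A)}\big\}\le4\,\mathsf S(2m)\,e^{-mt^2/4}, \tag{11}$$

$$\Pr\big\{\exists\mathbb A:\ |\mathsf P(\mathbb A)-\hat{\mathsf P}(\mathbb A)|>t\big\}\le8\,\mathsf S(m)\,e^{-mt^2/32}. \tag{12}$$

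For open or closed half-spaces in $\mathbb R^d$ and $m\ge d+1$, one has $\mathsf S(m)\le(em/(d+1))^{d+1}$.

*Proof of Proposition 1(b).* Choose $\gamma>0$ so small that $4\gamma(2+\epsilon)<\epsilon/2$ and that Lemma 3 holds with tolerance $\epsilon/4$ and $\gamma_0=3\gamma$. By Lemma 4, it suffices to show that w.h.p. no closed half-space contains at least $(1-\gamma)L$ active columns and at most $L$ idle columns.

Such a half-space persists when rows are added to $\mathbf H$. We may therefore take $N=\lfloor L\kappa/(R_\delta+\epsilon)\rfloor$, which is of order $L\kappa$. Put $s=\lfloor L/\kappa^2\rfloor$. The following four statements hold w.h.p.

**(E1)** *Every closed half-space with at most $L$ idle columns has $\mathsf P$-measure at most $\eta^{1-\gamma}$.*

Apply (11) to the $M-L$ idle columns, with $t=\frac12\eta^{(1-\gamma)/2}$. The empirical measure of such a half-space is at most $2\eta\le\frac12\eta^{1-\gamma}$. The failure probability is thus at most $4\exp\{O(L\kappa^2)-L\eta^{-\gamma}/32\}$, which tends to zero.

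**(E2)** *Every open half-space that depends on at most $s$ coordinates and has $\mathsf P$-measure at most $\gamma/2$ contains at most $\gamma L$ active columns.*

There is nothing to prove if $s=0$. If $s\ge1$, then $L\ge\kappa^2$, and the shatter coefficient on $L$ points is at most

$$\binom Ns\Big(\frac{eL}{s+1}\Big)^{s+1}=e^{O(s\ln\kappa)}=e^{o(L)}.$$

The claim follows from (12) with $t=\gamma/2$.

**(E3)** *At most $\gamma L$ active columns have an entry outside $\mathbb I_\delta$.*

The expected number of such columns is at most $2\delta N=o(L)$.

**(E4)** *Let $\mathbb G$ be any set of at least $(1-3\gamma)L$ active columns whose entries all lie in $\mathbb I_\delta$. Then*

$$\sum_{n=1}^NT_{n,\mathbb G}\le N\Big(R_\delta+\frac\epsilon2\Big),\qquad T_{n,\mathbb G}=\sup_\theta\sum_{m\in\mathbb G}\big(\theta h_{nm}-\Lambda_{\mu_\delta}(\theta)\big).$$

Fix $\mathbb G$ and condition on its entries lying in $\mathbb I_\delta$. The $T_{n,\mathbb G}$ are then i.i.d. Their mean is at most $R_\delta+\epsilon/4$ by Lemma 3, and they have the tails of Lemma 1. Bernstein's inequality bounds the failure probability by $e^{-cN}$, where $c>0$ depends only on $\epsilon$. There are at most $2^L$ sets $\mathbb G$, and $N/L\to\infty$.

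Assume now that (E1)–(E4) hold and that a half-space $\mathbb A$ as above exists. By (E1), Lemma 5 applies with

$$\kappa'=(1-\gamma)\kappa,\qquad B=\ln(\kappa^3/\delta).$$

Since $B=o(\kappa)$, we have $\Delta=o(\kappa)$.

Call row $n$ *exceptional* if $\Pr\{\phi_n(h)>B\}\ge\delta/L$, and *regular* otherwise. By (8), there are at most $\kappa e^{-B}L/\delta=L/\kappa^2$ exceptional rows, hence at most $s$. Consider

$$\mathbb A'=\Big\{\mathbf z:\sum_{n\text{ exceptional}}\phi_n(z_n)>\ln\kappa\Big\}.$$

Markov's inequality and (8) give $\mathsf P(\mathbb A')\le\kappa e^{-B}+1/\kappa\to0$. By (E2), the set $\mathbb A'$ contains at most $\gamma L$ active columns.

Let $\mathbb G$ consist of the active columns in $\mathbb A\setminus\mathbb A'$ whose entries all lie in $\mathbb I_\delta$. By (E3), $|\mathbb G|\ge(1-3\gamma)L$. By (9), every $m\in\mathbb G$ satisfies

$$\sum_{n\text{ regular}}\phi_n(h_{nm})\ge(1-\gamma-o(1))\kappa. \tag{13}$$

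For a regular row, the set $\{\phi_n>B\}$ is empty or is a half-line of mass less than $\delta/L$. It cannot meet $\mathbb I_\delta$, since it would then contain $[q^+,\infty)$ or $(-\infty,q^-]$. So (8) gives $\int_{\mathbb I_\delta}e^{\phi_n}d\mu\le1$. If $\theta_n$ denotes the slope of $\phi_n$, this means

$$\phi_n(z)\le\theta_nz-\Lambda_{\mu_\delta}(\theta_n)-\ln\mu(\mathbb I_\delta)\le\theta_nz-\Lambda_{\mu_\delta}(\theta_n)+\frac{4\delta}L .$$

Hence $\sum_{m\in\mathbb G}\phi_n(h_{nm})\le T_{n,\mathbb G}+4\delta$. Now sum (13) over $\mathbb G$, and use (E4) together with $T_{n,\mathbb G}\ge0$. This yields

$$(1-4\gamma-o(1))\,L\kappa\le N\Big(R_\delta+\frac\epsilon2+4\delta\Big).$$

Since $L\kappa/N\ge R_\delta+\epsilon$ and $R_\delta\le2$, this contradicts the choice of $\gamma$. ∎

## IV. Applications of the Results

The two parts of Proposition 1 use different trimming levels. We now give conditions under which the difference vanishes, and we evaluate the resulting limits.

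### A. Exact Rate Limits

We say that laws $\nu_j$ converge *regularly* to $\nu$ if they converge weakly and $\nu_j(\{s\})\to\nu(\{s\})$ for each atom $s$ that is the smallest or largest point of the support of $\nu$. The second requirement is empty when $\nu$ has no atoms.

**Lemma 6.**

*(a) If $\nu_j\to\nu$ regularly, then $\limsup\mathcal R(\nu_j)\le\mathcal R(\nu)$.*

*(b) If $\nu_j\to\nu$ weakly and $\limsup\Lambda_{\nu_j}(\theta)\le\Lambda_\nu(\theta)$ for all $\theta$, then $\liminf\mathcal R(\nu_j)\ge\mathcal R(\nu)$.*

*Proof.* Couple $S_j\sim\nu_j$ and $S\sim\nu$ through their quantile functions, so that $S_j\to S$ almost surely. Part (b) follows from $\Lambda^*_{\nu_j}(S_j)\ge\theta S_j-\Lambda_{\nu_j}(\theta)$ and Fatou's lemma.

For (a), the variables $\Lambda^*_{\nu_j}(S_j)$ are uniformly integrable by Lemma 1. It thus suffices to show that $\limsup\Lambda^*_{\nu_j}(S_j)\le\Lambda^*_\nu(S)$ almost surely.

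Suppose first that $\nu$ has mass strictly on both sides of the value $S$. Then there are $b,C>0$ such that $\theta S_j-\Lambda_{\nu_j}(\theta)\le C-b|\theta|$ for all $\theta$ and all large $j$. Near-maximizers $\theta_j$ are therefore bounded. Along a subsequence with $\theta_j\to\theta$, Fatou's lemma gives $\liminf\Lambda_{\nu_j}(\theta_j)\ge\Lambda_\nu(\theta)$, and the claim follows.

Up to a null event, the remaining case is that $S$ is an atom at an end of the support. By regularity, $S_j=S$ for large $j$ almost surely. Then

$$\Lambda^*_{\nu_j}(S)\le-\ln\nu_j(\{S\})\to-\ln\nu(\{S\})=\Lambda^*_\nu(S).\qquad∎$$

**Proposition 2.** *Consider a sequence of settings with $\eta\to0$. Let $\nu_j$ be the law $\mu^{*L}$ of the noise-free received sample in the $j$-th setting, after any shift and positive scaling. Suppose that $\nu_j\to\nu$ regularly.*

*(a) No RLS detector is reliable if $\liminf r>\mathcal R(\nu)$.*

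*(b) If $\limsup\Lambda_{\nu_j}(\theta)\le\Lambda_\nu(\theta)$ for all $\theta$, the rate limit is $\mathcal R(\nu)$. In particular, for fixed $\mu$ and fixed $L$, the rate limit is $R(\mu,L)$.*

*(c) Suppose that $\mu$ and the normalization depend only on $L$, and that the normalized laws converge regularly to $\nu$ as $L\to\infty$. Then there is a function $L_0$ such that the rate limit is $\mathcal R(\nu)$ whenever $L\ge L_0(\eta)$. No moment condition is needed.*

Part (c) lets the number of users grow first and the arrays afterwards. This is the order in which the limit of [1] leads to large arrays.

*Proof.* The trimmed sum is the untrimmed sum conditioned on an event of probability at least $1-2\delta$. Hence

$$\mu_\delta^{*L}\le\frac{\mu^{*L}}{1-2\delta}, \tag{14}$$

and the two laws are within total variation distance $2\delta$. For $\delta=\kappa^{-2}$, the normalized trimmed sums therefore also converge regularly to $\nu$. Part (a) follows from Lemma 6(a) and Proposition 1(b). Part (b) follows from Lemma 6(b) and Proposition 1(a) with $\delta=0$.

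For (c), absorb the normalization into $\mu$, and fix $\delta\in(0,1/4]$. Let $\bar q$ be a median of $\mu$. Let $S=\sum_kh_k$ and $S'=\sum_kh_k'$ be independent sums of $L$ entries. We have $\Pr\{h_k-h_k'\ge q^+-\bar q\}\ge\delta/(2L)$. Lévy's inequality for symmetric summands then gives

$$1-e^{-\delta/2}\le\Pr\Big\{\max_k|h_k-h_k'|\ge q^+-\bar q\Big\}\le2\Pr\{|S-S'|\ge q^+-\bar q\}.$$

By tightness, $q^+-\bar q$ is bounded in $L$. The same argument applies to $\bar q-q^-$.

The trimmed sums thus have independent summands of uniformly bounded range, and they are tight by (14). Their variances are bounded, since otherwise the central limit theorem would contradict tightness. Their means are then bounded as well. By Bennett's inequality, so are their exponential moments of each fixed order.

It follows that every subsequence has a further subsequence along which the trimmed sums converge, together with their moment generating functions, to a law $\nu'\le\nu/(1-2\delta)$. For this law, $\Lambda^*_{\nu'}\ge\Lambda^*_\nu+\ln(1-2\delta)$. The measure $\nu-(1-2\delta)\nu'$ is nonnegative, is dominated by $\nu$ and has mass $2\delta$. Lemma 1 and the Cauchy–Schwarz inequality therefore give

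$$\mathcal R(\nu')\ge\mathcal R(\nu)-\sqrt{8\delta}+\ln(1-2\delta).$$

By Lemma 6(b), $\liminf_{L\to\infty}R_\delta\ge\mathcal R(\nu)-O(\sqrt\delta)$. Take $\delta=\eta^2$, and choose $L_0(\eta)\ge1/\eta$ so large that $R_{\eta^2}\ge\mathcal R(\nu)-O(\eta)$ for all $L\ge L_0(\eta)$. Proposition 1(a) and part (a) complete the proof. ∎

### B. Particular Fading Laws

Table I lists consequences of Proposition 2.

**Table I.** Rate limits as $\eta\to0$, in nats per real receive dimension.

| Law of the entries | Active antennas | Rate limit |
|---|---|---|
| Gaussian | any $L$ | $1/2$ |
| Fixed, with finite positive variance | $L\ge L_0(\eta)$ | $1/2$ |
| Uniform on $\{\pm1\}$ | $L=1$ or $L=2$ | $\ln2$ |
| Fixed, with no exponential moment on either side | fixed $L$ | $0$ |
| Bernoulli with mean $c/L$, for fixed $c>0$ | $L\to\infty$ | $\mathbb E[S\ln(S/c)]$, $S\sim\mathrm{Poisson}(c)$ |
| Positive, with $\Pr\{h>z\}\sim z^{-\alpha}$, $0<\alpha<1$ | $L\to\infty$ | $\alpha^{\alpha/(1-\alpha)}$ |

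*Gaussian limits.* For a standard Gaussian $S$, we have $\Lambda^*(S)=S^2/2$. The first row follows from part (b). The second follows from part (c) and the central limit theorem. These rows agree with [7] and with the universality claimed in [1].

*Few users.* For $\pm1$ entries and $L=1$, the variable $T$ in (2) equals $\ln2$. For $L=2$, it equals $2\ln2$ or $0$ with equal probability. The latter case gives the critical size $M\approx2^{N/2}$, which is the edge threshold of [12].

If $\Lambda_\mu(\theta)=\infty$ for all $\theta\ne0$, then $T=0$. Thus a Student law with finite variance has rate limit $0$ for a fixed number of active antennas, but $1/2$ when the number of users grows first. The limits of many users and of large arrays do not commute.

*On–off channels.* Let each link be present with probability $c/L$. The received sample is binomial and converges regularly to a Poisson law. Its logarithmic moment generating function is at most $c(e^\theta-1)$, so part (b) applies. The limiting Cramér transform is $s\ln(s/c)-s+c$, which gives

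$$\mathcal R=\mathbb E\Big[S\ln\frac Sc\Big]=c\,e^{-c}\sum_{j\ge0}\frac{c^j}{j!}\ln\frac{j+1}c .$$

At $c=4/3$, this is approximately $0.580$. Such a channel needs about $14\%$ fewer observations than a Gaussian one.

By affine invariance, the entries may be centered and scaled to variance $1/M$, as in [1]. Remark 1 then applies. Hence a zero mean and a prescribed variance do not suffice for universality when the law depends on the dimensions.

*Positive heavy tails.* The scaled sum converges to the positive stable law with $\mathbb E\,e^{-tS}=e^{-t^\alpha}$ [18]. The condition in part (b) holds for $\theta\le0$ by bounded convergence, and it is vacuous for $\theta>0$. With $p=\alpha/(1-\alpha)$,

$$\Lambda^*(s)=\sup_{t\ge0}\{t^\alpha-ts\}=(1-\alpha)(\alpha/s)^p .$$

Moreover, since $p/\alpha=1+p$,

$$\mathbb E\,S^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}e^{-t^\alpha}dt=\frac{\Gamma(1+p/\alpha)}{\Gamma(1+p)}=\frac1{1-\alpha}.$$

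Hence $\mathcal R=\alpha^{\alpha/(1-\alpha)}$. This exceeds the Gaussian value exactly when $\alpha<1/2$, and it tends to $1$ as $\alpha\to0$.

### C. The Best Fading Law

**Proposition 3.** *Consider sequences of settings with $\eta\to0$.*

*(a) Whatever the laws and the numbers of users, no RLS detector is reliable if $\liminf r>1+\ln2$. There are fixed laws whose rate limits for $L=1$ are arbitrarily close to $1+\ln2$.*

*(b) If $L\to\infty$ and every law in the sequence is symmetric about zero, no RLS detector is reliable if $\liminf r>1/2$. Thus Gaussian fading is optimal among symmetric laws for many users.*

*Proof.* (a) The bound follows from Lemma 1 and Proposition 1(b). For sharpness, let $\mu$ be uniform on the $2J$ points $\pm z_i$, where $z_i=1-\zeta^i$ for $i\in[J]$. Take $\theta=\zeta^{1/2-i}$ and let $\zeta\to0$. Then $e^{\theta(z-z_i)}$ tends to $1$ at support points $z\ge z_i$, and to $0$ at all others. Hence

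$$\liminf_{\zeta\to0}\Lambda_\mu^*(\pm z_i)\ge\ln\frac{2J}{J-i+1}.$$

The average of the right side over $i$ tends to $1+\ln2$ as $J\to\infty$. Proposition 2(b) applies to each of these laws.

(b) The law $\mu_\delta$ is symmetric and bounded for $\delta>0$. If it is a point mass, then $R_\delta=0$. Otherwise, scale it to unit variance. Since $u\mapsto\cosh\sqrt u$ is convex, Jensen's inequality gives $\Lambda_{\mu_\delta}(\theta)\ge\ln\cosh\theta$. For $|z|\le1$, it follows that

$$\Lambda^*_{\mu_\delta}(z)\le\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\le\frac{z^2}2(1+z^2).$$

Write $T=L\Lambda^*_{\mu_\delta}(\bar h)$, where the sample mean $\bar h$ satisfies $\mathbb E\,\bar h^2=1/L$. The event $|\bar h|\le L^{-1/4}$ contributes at most $\frac12(1+L^{-1/2})$ to $\mathbb E\,T$. Its complement has probability at most $L^{-1/2}$. By Lemma 1 and the Cauchy–Schwarz inequality, it contributes at most $2L^{-1/4}$. Thus

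$$R_\delta\le\tfrac12+3L^{-1/4},$$

and Proposition 1(b) completes the proof. ∎

## V. Conclusion

For SSK with a vanishing activity factor over i.i.d. real channels, the rate of RLS-based detection is governed by the expected Cramér transform of the received sample. The Gaussian value of $1/2$ nat is shared by all fixed nondegenerate laws of finite variance when the number of users grows first. It is also the best value for symmetric laws with many users. With few users, or with asymmetric sparse or heavy-tailed gains, the rate can be larger, but it never exceeds $1+\ln2$.

The results have several limitations. Achievability is proved without noise, so the limit at a fixed signal-to-noise ratio is not determined. Reliability means a vanishing fraction of index errors rather than exact recovery of the whole block. When $R_\delta$ differs between the two trimming levels of Proposition 1, that proposition gives only bounds. For many users and asymmetric laws, the best possible rate is shown only to lie between $1$ and $1+\ln2$.
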